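# Unbiased Sign Compression in Distributed Learning: Minimax Rates under Heterogeneity and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased compression tolerates heterogeneous data, but it inherits the tails of the gradient noise. Sign compression tolerates symmetric noise without moments, but it points to the wrong solution when the agents disagree. We determine the cost of handling both difficulties together. For strongly convex problems with bounded local gradients and $n$ sampled agents, we find the minimax rate in $n$ up to constants. Under Cauchy noise it is $(\log\log n)/n$, so no algorithm has an exact linear speedup. Under the heavier $\alpha$-stable noise with $\alpha<1$ it is $1/n$, because a weighted sign can then be made exactly unbiased. When the symmetric noise is unknown and only a quantile is bounded, the rate is $(\log n/\log\log n)^2/n$. All upper bounds use one bit per coordinate and agents without memory, while the lower bounds allow unlimited communication. Whether linear speedup survives is decided by the quasi-analyticity of the noise density.

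## 1 Introduction

In distributed learning, a server minimizes an average $f=\mathbb E_\gamma f_\gamma$ of local losses using compressed stochastic gradients. Compagnoni et al. (2025) compared two compressed methods through their SDEs. Distributed SGD with unbiased compression (DCSGD) breaks down under noise of infinite variance. Distributed SignSGD (DSignSGD) keeps a linear speedup under Student's t noise, even when the noise has no mean. Their agents all share the same expected gradient. They expect most of their results to carry over to heterogeneous agents, and they suggest designing methods with the strengths of both compressors.

Heterogeneity puts these strengths in conflict. An average of signs targets a median of the local gradients, whereas $\nabla f$ is their mean. A compressor that preserves every input in expectation targets the mean, but it also passes on the tails of the noise.

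In this work, we ask for unbiasedness only *after averaging over the noise*: $\mathbb E\,\mathcal C(g+Z)=g$ for all local gradients $g$ in a given range. We show when this is compatible with finite variance and compute the optimal bias–variance trade-off when it is not. We then prove that this trade-off governs all algorithms.

**Contributions.**

1. We find the minimax rate for heterogeneous strongly convex optimization under a family of noise laws that contains all Student's t and symmetric stable laws of index below 2 (Theorem 3.1).
2. We construct an optimal compressor, which is a sign with a random threshold and a weight. Within this family, it can be made exactly unbiased if and only if the characteristic function of the noise decays subexponentially (Theorem 3.2).
3. We prove convergence bounds for the resulting method, including a non-convex bound that allows unbounded gradients (Theorems 3.3 and 3.4).
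4. We give a one-bit method for unknown symmetric noise. It needs no density and no moment of any order, and its rate in $n$ is optimal (Theorems 3.1 and 3.5).

## 2 Related work

**Heavy-tailed Noise.** With a bounded moment of order $p\in(1,2]$, the optimal strongly convex rate is $n^{-2(p-1)/p}$ (Zhang et al., 2020). If the whole gradient error is symmetric, nonlinear methods recover light-tailed rates up to logarithms (Puchkin et al., 2024; Armacki et al., 2025). Sampling heterogeneous agents destroys this symmetry.

The closest result is that of Puchkin et al. (2024). They allow an antisymmetric component with a finite second moment, require a tail index of at least 1, and obtain the rate $\tilde O(n^{-1/2})$. We assume that the asymmetry comes from a bounded additive term. We obtain $\tilde O(n^{-1})$ for every tail, with sharp logarithms. Armacki et al. (2025) treat asymmetry using either a noiseless gradient or a moment of order above 1. Diakonikolas et al. (2023) allow uncentered additive noise with an atom, at a sample cost exponential in the inverse accuracy.

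**Signs and Heterogeneity.** Dithering is a standard remedy for the bias of the sign (Chen et al., 2020; Tang et al., 2023). Tang et al. need bounded noise for exact unbiasedness, and otherwise at least six moments. Error feedback handles symmetric noise with a first moment, but requires memory at the agents (Yu et al., 2023). Periodic one-bit quantizers, which we use for unknown noise, appear in Boufounos (2012).

**Deconvolution.** Our gradient estimation problem concerns a linear functional in a deconvolution model; see Hall and Lahiri (2008) and Pensky (2017). A change of behavior at the Cauchy law is known for the limit distribution of kernel density estimators (van Es and Uh, 2004). Delaigle and Hall (2016) use the fact that symmetric noise preserves the phase of a characteristic function, which also underlies Section 3.3.

**Analytic Tools.** We use the local inversion argument of Wiener (1932), the iterated convolutions of Ingham (1934), and the proof of the Denjoy–Carleman theorem by Bang (1953); see also Nazarov et al. (2004). The passage from compressors to arbitrary algorithms follows the duality method of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

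## 3 Formal Statements & Insights

This section states the results. All proofs are in the appendix.

**Assumptions and Notation.** The loss $f=\mathbb E_\gamma f_\gamma$ is $L$-smooth on a known closed convex set $\mathcal X\subseteq\mathbb R^d$, and $\nabla f=\mathbb E_\gamma\nabla f_\gamma$. A query at $x$ draws a fresh agent $\gamma$, who observes
$$Y=\nabla f_\gamma(x)+Z .$$
The noise $Z$ is fresh and independent of $\gamma$. Its coordinates may be dependent, and assumptions on its law refer to each coordinate. The identity $\gamma$ is not observed. Except in Theorem 3.4, we assume
$$\|\nabla f_\gamma(x)\|_\infty\le G\qquad\text{for all }\gamma\text{ and }x\in\mathcal X. \tag{1}$$
The local gradients are otherwise arbitrary. We consider two noise models.

- **Known noise of type $(\nu,\beta)$**, where $0<\nu<2$ and $0<\beta<\infty$. The density $p$ is even, and $p$ and its characteristic function $\varphi$ satisfy
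$$p(z)\asymp(1+|z|)^{-1-\nu},\qquad ce^{-C|t|^\beta}\le\varphi(t)\le Ce^{-c|t|^\beta}.$$
Student's $t_\nu$ has type $(\nu,1)$. The symmetric $\alpha$-stable law has type $(\alpha,\alpha)$.
- **Unknown noise in $\mathcal S_\nu(\sigma)$**, where $0\le\nu<2$. The law is symmetric, and $\mathbb P(|Z|>r)\le\frac14(\sigma/r)^\nu$ for $r\ge\sigma$. Every symmetric law belongs to $\mathcal S_0(\sigma)$ for some $\sigma>0$.

The constants $c,C>0$, and those in $\asymp$, depend only on $G$ and the noise model. We write $S_0=f(x_0)-\inf_{\mathcal X}f$, and $\Pi$ is the projection onto $\mathcal X$. The rates involve
$$
\rho_\beta(n)=\begin{cases}1,&\beta<1,\\ \log\log n,&\beta=1,\\ (\log n/\log\log n)^{1-1/\beta},&1<\beta\le\infty.\end{cases}
$$

### 3.1 Minimax Rates

Let $\mathcal R_n=\inf\sup\mathbb E[f(\hat x)-f(x_*)]$. The infimum is over all algorithms that make $n$ adaptive queries and see every $Y$ in full. The supremum is over all instances as above in which $f$ is $\mu$-strongly convex, with minimizer $x_*$.

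**Theorem 3.1.** *Let $n\ge n_0$, where $n_0$ depends only on $G$, $L/\mu$ and the noise model.*

1. *For known noise of type $(\nu,\beta)$,*
$$\mathcal R_n\asymp\frac{d\,\rho_\beta(n)^{2-\nu}}{\mu n}.$$
2. *For unknown noise in $\mathcal S_\nu(\sigma)$,*
$$c\,\frac{d\,\rho_\infty(n)^{2-\nu}}{\mu n}\le\mathcal R_n\le C\,\frac L\mu\cdot\frac{d\,\rho_\infty(n)^{2-\nu}}{\mu n}.$$

*Both upper bounds are attained with one bit per coordinate from each agent, using randomness shared with the server.*

**Observations on minimax rates:**

1. For known noise of type $(\nu,\beta)$, an exact linear speedup is possible if and only if $\beta<1$. It therefore fails for every Student's t law with $\nu<2$.
2. Compression to one bit per coordinate does not affect the rate in $n$.

### 3.2 Weighted SignSGD

Take a function $a$ and a probability density $q$. The server and the agent share a threshold $U\sim q$. The agent sends $\operatorname{sign}(y-U)$, and the server decodes
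$$\mathcal C(y)=\frac{a(U)}{2q(U)}\big(\operatorname{sign}(y-U)+\operatorname{sign}(U)\big). \tag{2}$$
The function $a$ is allowed to be negative. With $N$ agents per round and $\mathcal C$ applied coordinatewise with independent thresholds, the update is
$$x_{k+1}=\Pi\Big(x_k-\frac{\eta_k}{N}\sum_{i=1}^N\mathcal C(Y_{k,i})\Big). \tag{3}$$

**Theorem 3.2.** *Let the scalar noise $Z$ have type $(\nu,\beta)$. Let $\varepsilon>0$ be small enough, and put $\rho=\rho_\beta(1/\varepsilon)$.*

1. *There is a compressor (2) such that, for all $|g|\le G$,*
$$|\mathbb E\,\mathcal C(g+Z)-g|\le\varepsilon,\qquad \mathbb E\,\mathcal C(g+Z)^2\le V:=C\rho^{2-\nu}.$$
*It also satisfies $|\mathcal C|\le C\rho$, and $\operatorname{sign}(g)\,\mathbb E\,\mathcal C(g+Z)\ge\min(|g|,G)-G/4$ for all real $g$. If $\beta<1$, one may take $\varepsilon=0$ and $\rho=1$.*
2. *Every randomized map $\mathcal C:\mathbb R\to\mathbb R$ with $|\mathbb E\,\mathcal C(g+Z)-g|\le\varepsilon$ on $[-G,G]$ has $\operatorname{Var}\mathcal C(Z)\ge c\rho^{2-\nu}$.*

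The next two results concern (3) with the compressor of part 1. They hold for every $N\ge1$.

**Theorem 3.3.** *Let $f$ be $\mu$-strongly convex and $\eta_k=4/(\mu k+8L)$. Let $\bar x$ be the average of $x_{k+1}$, $0\le k<K$, with weights proportional to $k+8L/\mu-1$. Then*
$$\mathbb E f(\bar x)-f(x_*)\le\frac{16L^2\|x_0-x_*\|^2}{\mu K^2}+\frac{8dV}{\mu NK}+\frac{9d\varepsilon^2}{\mu}.$$

**Theorem 3.4.** *Let $\mathcal X=\mathbb R^d$, and replace (1) by $\|\nabla f_\gamma-\nabla f\|_\infty\le G/2$. For a constant step $\eta\le c/(L\rho^2)$,*
$$\frac1K\sum_{k<K}\mathbb E\sum_{j=1}^d\min\Big(|\partial_jf(x_k)|^2,\ \frac G2|\partial_jf(x_k)|\Big)\le\frac{4S_0}{\eta K}+\frac{2\eta LdV}{N}+2d\varepsilon^2 .$$

**Observations on convergence guarantees:**

1. Under Cauchy noise, the best bias at variance $V$ is doubly exponentially small in $V$, but it is never zero.
2. Unbiasedness is necessary up to scale. Suppose that $h(g)=\mathbb E\,\mathcal C(g+Z)$ has mean zero under every centered two-point law on $[-G,G]$. Then $h(g)/g$ is constant. So for $\beta\ge1$, every fixed compressor with finite variance and nonzero response drifts away from the minimizer for some population with two types of agents.
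3. Theorem 3.4 controls large coordinates in $\ell^1$ and small ones in $\ell^2$. This parallels the phases that Compagnoni et al. (2025) found for homogeneous agents.

#### Scaling Rules

The last two terms in Theorem 3.4 depend on $(\eta,N)$ only through $\eta/N$. Multiplying both by the same factor preserves this bound on the error floor, as long as the step remains admissible. For a budget $n=NK$, the choice $\varepsilon=1/n$ makes the bias negligible.

### 3.3 Periodic SignSGD

When the noise is unknown, the server looks for a bounded random variable whose subtraction makes $Y$ symmetric. Such a variable need not be unique, but we show that its mean is determined stably.

We describe one coordinate. Put $m=\lceil\log N/\log\log N\rceil$ and $R=Am$, for a large constant $A=A(G,\sigma)$. Let $\operatorname{sq}$ be the $4R$-periodic function equal to $1$ on $[0,2R)$ and to $-1$ on $[-2R,0)$. Let $\Delta(x)=\int_0^x\operatorname{sq}(v+R)\,dv$. This is the odd triangle wave with $\Delta(x)=x$ on $[-R,R]$.

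1. Draw independent $U_i$ with density $q(u)\propto(1+|u|)^{-\nu/2}$ on $(-R,R)$. Agent $i$ sends the bit $\operatorname{sq}(Y_i-U_i)$.
2. The server forms
$$W_i=\frac{\operatorname{sq}(Y_i-U_i)-\operatorname{sq}(-U_i)}{2q(U_i)},\qquad \widehat H(y)=\Delta(-y)+\frac1N\sum_{i=1}^NW_i\operatorname{sq}(U_i-y+R).$$
3. Let $\mathcal G\subset[-G,G]$ and $\mathcal Y\subset[-2R,2R]$ be finite $1/N$-nets. The server returns the mean $\hat g$ of a probability vector $\hat\pi$ on $\mathcal G$ that minimizes
$$\max_{y\in\mathcal Y}\Big|\sum_{g\in\mathcal G}\hat\pi(g)\big(\widehat H(g+y)+\widehat H(g-y)\big)\Big|. \tag{4}$$

The last step is a linear program of size polynomial in $N$. The update is $x_{k+1}=\Pi(x_k-\hat g_k/(2L))$.

**Theorem 3.5.** *Let the noise belong to $\mathcal S_\nu(\sigma)$. Its law may vary with the coordinate and with $x$. For $N\ge N_0(G,\sigma,\nu)$, the estimate at any $x\in\mathcal X$ satisfies*
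$$\mathbb E\|\hat g-\nabla f(x)\|^2\le\mathcal E_N:=\frac{Cd}{N}\Big(\frac{\log N}{\log\log N}\Big)^{2-\nu}.$$
*Consequently:*

1. *If $f$ is $\mu$-strongly convex, then $\mathbb Ef(x_K)-f(x_*)\le(1-\frac{\mu}{3L})^KS_0+3\mathcal E_N/\mu$.*
2. *If $\mathcal X=\mathbb R^d$, then $\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le6LS_0/K+6\mathcal E_N$.*

## 4 Heavy and Smooth Noise

For fixed $L/\mu$, Theorem 3.1 gives the following factors over the light-tailed rate $d/(\mu n)$.

| Noise | Optimal factor |
|---|---|
| $\alpha$-stable, $\alpha<1$ | $1$ |
| Cauchy | $\log\log n$ |
| Student's $t_\nu$, $\nu<2$ | $(\log\log n)^{2-\nu}$ |
| $\alpha$-stable, $1<\alpha<2$ | $(\log n/\log\log n)^{(\alpha-1)(2-\alpha)/\alpha}$ |
| Unknown symmetric, tail bound of order $\nu$ | $(\log n/\log\log n)^{2-\nu}$ |
| Unknown symmetric, no tail decay assumed | $(\log n/\log\log n)^{2}$ |

Heavier tails can thus give a better rate. Among stable laws the hardest is $\alpha=\sqrt2$, where the exponent equals $3-2\sqrt2$.

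The proofs explain this. The mean response $h(g)=\mathbb E\,\mathcal C(g+Z)$ is as smooth as the noise density. For $\beta<1$, such a function can be linear on $[-G,G]$ and constant a bounded distance away. For $\beta\ge1$ it is quasi-analytic, and accuracy $\varepsilon$ on $[-G,G]$ keeps it nearly linear up to distance of order $\rho_\beta(1/\varepsilon)$. The compressor must then pay the variance of the noise truncated at that distance, which is of order $\rho_\beta(1/\varepsilon)^{2-\nu}$.

## 5 Conclusions

A single bit per coordinate can combine the consistency of unbiased compression with the robustness of the sign. Under bounded heterogeneity and independent symmetric noise, the loss against linear speedup is at most $(\log n/\log\log n)^2$. We identified its order for each noise type.

**Future work.** It remains to remove the factor $L/\mu$ for unknown noise, to find the sharp dependence on the noise scale, and to prove matching non-convex lower bounds.

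## A Theoretical Framework

### A.1 Technical Results

Write $\hat u(t)=\int e^{itx}u(dx)$, and call the support of $\hat u$ the *spectrum* of $u$. For measures, $\|\cdot\|_1$ is the total variation norm. Fix a real even Schwartz function $J$ with $0\le\hat J\le1$, $\hat J=1$ on $[-1,1]$ and $\hat J=0$ outside $[-2,2]$. Put $J_T(x)=TJ(Tx)$.

**Lemma A.1 (Jackson's inequality).** *There is $C_0\ge1$ such that, for $k\ge0$ and $s\in\{1,\infty\}$,*
$$\|u-u*J_T\|_s\le C(C_0/T)^k\|u^{(k)}\|_s .$$

*Proof.* We have $\|v-v*J_{T/2}\|_s\le\frac2T\|v'\|_s\int|xJ(x)|\,dx$. Apply this $k$ times, using the identity $1-\hat J_T=(1-\hat J_T)(1-\hat J_{T/2})^k$. ∎

**Lemma A.2.** *Let the noise have type $(\nu,\beta)$. There is $C_1\ge1$ such that, for each $T\ge1$, some real even $w_T\in L^1$ satisfies $\hat w_T\varphi=1$ on $[-T,T]$ and $\|w_T\|_1\le e^{C_1T^\beta}$.*

*Proof.* The norm $\|\hat u\|_{\mathbb A}=\|u\|_1$ is submultiplicative. Let $\delta=\min_{|t|\le T+1}\varphi(t)$. For $|t_0|\le T+1$ and $0<\tau\le1$, put
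$$v(t)=(\varphi(t)-\varphi(t_0))\,\hat J((t-t_0)/\tau).$$
Writing $\varphi$ as an expectation and using $\mathbb E|Z|^{\nu/2}<\infty$, we get
$$\|v\|_{\mathbb A}\le\mathbb E\|J_\tau(\cdot-Z)-J_\tau\|_1\le C\,\mathbb E\min(1,\tau|Z|)\le C\tau^{\nu/2}.$$
Choose $\tau=c\delta^{2/\nu}$ so that this is at most $\delta/2$.

The tent function $\Lambda_{t_0}(t)=(1-|t-t_0|/\tau)_+$ has norm 1, and $\varphi=\varphi(t_0)+v$ on its support. A geometric series gives $\|\Lambda_{t_0}/\varphi\|_{\mathbb A}\le2/\delta$. Let $\hat w_T$ be the sum of $\Lambda_{t_0}/\varphi$ over $t_0\in\tau\mathbb Z\cap[-T-\tau,T+\tau]$. It is real and even, and the tents sum to 1 on $[-T,T]$. Finally, $\|w_T\|_1\le CT\delta^{-1-2/\nu}\le e^{C_1T^\beta}$. ∎

**Lemma A.3.** *Let $x^+=\Pi(x-\eta(\nabla f(x)+e))$ with $\eta\le1/(2L)$. For every $z\in\mathcal X$,*
$$f(x^+)\le f(x)+\langle\nabla f(x)+e,z-x\rangle+\frac{\|z-x\|^2-\|z-x^+\|^2}{2\eta}+\eta\|e\|^2 .$$

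*Proof.* Smoothness and Young's inequality give $f(x^+)\le f(x)+Q(x^+)+\eta\|e\|^2$, where $Q(z)=\langle\nabla f(x)+e,z-x\rangle+\|z-x\|^2/(2\eta)$. The point $x^+$ minimizes the $1/\eta$-strongly convex function $Q$ on $\mathcal X$. Hence $Q(x^+)\le Q(z)-\|z-x^+\|^2/(2\eta)$. ∎

### A.2 Limitations

The minimax lower bounds concern agents that cannot be identified and queried repeatedly, as in cross-device learning. The noise must be independent of the sampled agent, and the heterogeneity must be bounded. Only the uplink is compressed. The constants are not optimized, and we make no empirical claims.

## B Weighted SignSGD

### B.1 The Weight Function

**Lemma B.1.** *Let the noise have type $(\nu,\beta)$ and let $\varepsilon$ be small. There are $R\asymp\rho_\beta(1/\varepsilon)$ and even functions $a,b_0$, with $b_0\ge0$ and $b_0=1$ on $[-G,G]$, such that $b=a*p$ satisfies*
$$\|a\|_\infty\le C,\qquad\|a\|_1\le CR,\qquad\sup_{[-G,G]}|b-1|\le\varepsilon/G,\qquad\|b-b_0\|_1\le G/4 .$$
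*If $\beta<1$, one can take $b=b_0$.*

*Proof.* **Step 1: a smooth plateau.** Put $\lambda=4^{\beta+1}C_1$, $A=eC_0\lambda^{1/\beta}$ and $l_i=Ai^{-1/\beta}$. For a large integer $m$, or for $m=\infty$ when $\beta<1$, let
$$R=G+\sum_{i\le m}l_i,\qquad T=(m/\lambda)^{1/\beta}.$$
Let $b_0$ be the convolution of $\mathbf 1_{[-R,R]}$ with the uniform laws on $[-l_i,l_i]$, $i\le m$. Then $b_0\ge0$, and $b_0=1$ on $[-G,G]$.

Write $R_1=2R$ and $R_\infty=1$. The derivative of the $i$-th uniform density has total variation norm $1/l_i$. Hence
$$\|b_0^{(k)}\|_s\le R_s(k^{1/\beta}/A)^k\qquad(k\le m,\ s\in\{1,\infty\}). \tag{5}$$
Lemma A.1 with $k=\lfloor\lambda t^\beta\rfloor$ gives
$$\|b_0-b_0*J_t\|_s\le CR_se^{-\lambda t^\beta}\qquad(1\le t\le T). \tag{6}$$

**Step 2: division by the noise.** Let $t_j=2^jt_0$, where $t_0\in[1,2)$ is chosen so that $T$ is one of the $t_j$. If $m=\infty$, take $t_0=1$. Define
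$$a_1=b_0*J_{t_0}*w_4+\sum_{j:\,t_j<T}(b_0*J_{2t_j}-b_0*J_{t_j})*w_{4t_j}.$$
By (6) and Lemma A.2, the $j$-th summand has $L^s$ norm at most $CR_se^{-3\lambda t_j^\beta/4}$. Thus $\|a_1\|_s\le CR_s$. Each $w$ inverts $\varphi$ on the spectrum of the function it is convolved with. The sum therefore telescopes to $a_1*p=b_0*J_T$, or to $a_1*p=b_0$ if $m=\infty$.

For $\beta<1$, take $m=\infty$ and $a=a_1$; here $R$ is a finite constant. For $\beta=1$, take $m=\lceil2\log(1/\varepsilon)\rceil$ and $a=a_1$. Then $R\asymp\log m$, and (6) at $t=T$ proves the lemma.

**Step 3: a correction for $\beta>1$.** Let $u=b_0-b_0*J_T$. Apply Lemma A.1 to $b_0^{(j)}$ with order $m-j$, and use (5). This gives
$$\|u^{(j)}\|_\infty\le CT^je^{-m}\qquad(j\le m).$$
Put $k=\lfloor m/8\rfloor$ and $\tau=T/(2k)$. Let $Q$ be the Taylor polynomial of $u$ at 0 of degree $k-1$. It is even, and
$$|Q(x)|\le Ce^{2k-m}\max(1,|\tau x|)^k .$$

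The polynomial $I(y)=\mathbb P(\mathrm{Bin}(2k,y)\ge k)$ has degree at most $2k$. Union bounds give $I(y)\le(4y)^k$ and $1-I(y)\le(4(1-y))^k$ on $[0,1]$. So $\Phi(x)=I(\sin^2(\tau x)/(\tau x)^2)$ has spectrum in $[-2T,2T]$, and
$$0\le\Phi(x)\le4^k\max(1,|\tau x|)^{-2k},\qquad0\le1-\Phi(x)\le(2\tau|x|)^{2k}.$$
Multiplication by a polynomial does not enlarge the spectrum, so $Q\Phi$ also has spectrum in $[-2T,2T]$. Since $(2+\log4)k\le m/2$, we have $|Q\Phi(x)|\le Ce^{-m/2}\max(1,|\tau x|)^{-2}$. Hence $\|Q\Phi\|_s\le Cme^{-m/2}$.

Set $a=a_1+(Q\Phi)*w_{2T}$. As $\|w_{2T}\|_1\le e^{m/4}$, the norm bounds on $a$ still hold. Moreover $b_0-b=u-Q\Phi$, whose $L^1$ norm tends to 0 as $m\to\infty$.

On $[-G,G]$ we have $|Q|\le Ce^{TG-m}\le C$, and therefore
$$|1-b|\le|u-Q|+|Q|(1-\Phi)\le C(eTG/k)^k+C(TG/k)^{2k}\le m^{-cm}.$$
The last step uses $T/k\le Cm^{1/\beta-1}$. Take $m$ to be a large constant times $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, rounded up. Then $m^{-cm}\le\varepsilon/G$, and $R\asymp m^{1-1/\beta}\asymp\rho_\beta(1/\varepsilon)$. ∎

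### B.2 Proof of Theorem 3.2, Part 1

Take $a$ from Lemma B.1. Define
$$v(u)=(1+\min(|u|,R))^{\nu/2},\qquad I_0=\int\frac{|a|}{v},\qquad q=\frac{|a|}{I_0v}.$$
Using $\|a\|_\infty$ on $[-R,R]$ and $\|a\|_1$ outside, we get $I_0\le CR^{1-\nu/2}$. Hence $|\mathcal C|\le I_0v(U)\le CR$.

The output $\mathcal C(y)$ vanishes unless $|y|\ge|U|$. For $|g|\le G$ we have $\mathbb P(|g+Z|\ge|u|)\le Cv(u)^{-2}$. Thus
$$\mathbb E\,\mathcal C(g+Z)^2\le I_0\int|a(u)|\,v(u)\,\mathbb P(|g+Z|\ge|u|)\,du\le CI_0^2\le CR^{2-\nu}.$$

Averaging (2) over $U$ gives the bounded odd function $y\mapsto\int_0^ya$. Since $Z$ is symmetric, it follows that $\mathbb E\,\mathcal C(g+Z)=\int_0^gb$. The two claims about the mean now follow from the two bounds on $b$ in Lemma B.1. ∎

### B.3 Convergence

*Proof of Theorem 3.3.* Given $x_k$, the gradient error $e_k$ satisfies $\|\mathbb Ee_k\|^2\le d\varepsilon^2$ and $\mathbb E\|e_k\|^2\le d(V/N+\varepsilon^2)$. Put $r_k=\mathbb E\|x_k-x_*\|^2$ and $k_*=8L/\mu$. Young's inequality gives $\mathbb E\langle e_k,x_*-x_k\rangle\le d\varepsilon^2/\mu+\mu r_k/4$. By Lemma A.3 with $z=x_*$ and strong convexity,
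$$\mathbb Ef(x_{k+1})-f(x_*)\le\frac\mu8\big((k+k_*-2)r_k-(k+k_*)r_{k+1}\big)+\eta_kd\Big(\frac VN+\varepsilon^2\Big)+\frac{d\varepsilon^2}\mu .$$
Multiply by $k+k_*-1$ and sum over $k<K$. The first terms telescope to at most $\mu k_*^2r_0/8$. Also $(k+k_*-1)\eta_k\le4/\mu$, and the weights sum to at least $K^2/2$. Jensen's inequality concludes the proof. ∎

*Proof of the upper bound in Theorem 3.1, part 1.* Take $N=1$, $K=n$ and $\varepsilon=1/n$. Strong convexity and (1) give $\|x_0-x_*\|^2\le dG^2/\mu^2$. So the first term of Theorem 3.3 is at most $Cd/(\mu n)$ once $n\ge(L/\mu)^2$. ∎

*Proof of Theorem 3.4.* Fix $x=x_k$. Write $g_j=\partial_jf(x)$, let $\hat g_j$ be the averaged decoded message, and put $D_j=\mathbb E\hat g_j$. By smoothness,
$$\mathbb Ef(x_{k+1})-f(x)\le\sum_j\Big(-\eta g_jD_j+\frac{L\eta^2}2\mathbb E\hat g_j^2\Big).$$

Suppose $|g_j|\le G/2$. Then all local derivatives lie in $[-G,G]$, so $|D_j-g_j|\le\varepsilon$ and $\mathbb E\hat g_j^2\le D_j^2+V/N$. Since $L\eta\le1$, the $j$-th term is at most
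$$-\frac\eta2g_j^2+\frac\eta2\varepsilon^2+\frac{L\eta^2V}{2N}.$$

Suppose $g_j>G/2$. Each local derivative $\Gamma$ is then positive and satisfies $\min(\Gamma,G)\ge\Gamma-g_j+G/2$. Theorem 3.2 gives $D_j\ge G/2-G/4$. Since $|\hat g_j|\le C\rho$ and $\eta\le c/(L\rho^2)$, the $j$-th term is at most $-\eta G|g_j|/8$. The case $g_j<-G/2$ is symmetric. Summing over $j$ and $k$ proves the claim. ∎

## C Periodic SignSGD

Fix a coordinate and write $Y=\Gamma+Z$, where $\Gamma\in[-G,G]$ has law $\pi$ and $Z$ has law $P\in\mathcal S_\nu(\sigma)$. The function $H(y)=\mathbb E\Delta(Y-y)$ is 1-Lipschitz and $4R$-periodic. Let $e_*$ be the maximum of $|\widehat H-H|$ over the finitely many points used in (4).

**Lemma C.1.** $\mathbb Ee_*^2\le CR^{2-\nu}/N$.

*Proof.* We first check the identity
$$\Delta(x-y)=\frac12\int_{-R}^R\operatorname{sq}(x-u)\operatorname{sq}(u-y+R)\,du .$$
The integrand is $2R$-periodic in $u$, so the right side equals $\frac12\int_{-R}^R\operatorname{sq}(x-y-v)\,dv$. This is $x-y$ when $|x-y|\le R$, and it changes sign under a shift by $2R$, as $\Delta$ does. The identity follows, and it gives $\mathbb E\widehat H=H$.

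If $|Y_i|<|U_i|$, then $W_i=0$. Hence
$$\mathbb EW_i^2\le\int_{-R}^R\frac{\mathbb P(|Y|\ge|u|)}{q(u)}\,du\le C\Big(\int_{-R}^R(1+|u|)^{-\nu/2}du\Big)^2\le CR^{2-\nu}.$$

Symmetrization with independent signs $\epsilon_i$ gives
$$\mathbb Ee_*^2\le\frac4{N^2}\,\mathbb E\max_y\Big|\sum_i\epsilon_iW_i\operatorname{sq}(U_i-y+R)\Big|^2 .$$
Condition on the data and order the $U_i$. The function $u\mapsto\operatorname{sq}(u-y+R)$ changes sign at most once on $(-R,R)$. So each sum is bounded by three times the largest absolute partial sum of the $\epsilon_iW_i$. Doob's $L^2$ inequality yields $\mathbb Ee_*^2\le144\,\mathbb EW_1^2/N$. ∎

The measure in the next lemma depends on $P$. It is used only in the analysis.

**Lemma C.2.** *If $A$ and $N$ are large enough, there is an even signed measure $v$ with $\|v\|_1\le4$ such that $\Theta=\Delta*v*P$ satisfies $|\Theta(x)-x|\le1/N$ for $|x|\le2G$.*

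*Proof.* Split $P=P_1+P_2$, where $P_1$ is the restriction to $[-\sigma,\sigma]$. Its mass is $\alpha\ge3/4$. Put $t_0=1/(4\sigma\|J'\|_1)$ and
$$u=J_{t_0}*(P_1-\alpha\delta_0)+P_2 .$$
Then $\|u\|_1\le1/2$, and $\hat P=\alpha+\hat u$ on $[-t_0,t_0]$. So the even measure $w=\sum_{k\ge0}(-u)^{*k}/\alpha^{k+1}$ satisfies $\|w\|_1\le4$ and $\hat w\hat P=1$ on $[-t_0,t_0]$.

Put $\omega=\pi/(2R)$, and let $k_m(y)=\kappa\cos^{2m+1}(\omega y)\mathbf 1_{|y|\le R}$ be a probability density. Since $\cos(\omega y)\ge1-|y|/R$ on $[-R,R]$, we have $\kappa\le(m+1)/R\le C$. Both $\Delta$ and $\cos^{2m+1}(\omega\,\cdot)$ change sign under a shift by $2R$. Hence
$$(\Delta*k_m)(x)=\frac\kappa2\int_{-2R}^{2R}\Delta(x-y)\cos^{2m+1}(\omega y)\,dy .$$
This is a trigonometric polynomial with frequencies at most $(2m+1)\omega\le3\pi/(2A)\le t_0$. Therefore $v=k_m*w$ gives $\Theta=\Delta*k_m$.

Let $|x|\le2G$ and $|y|\le R$. The difference $\Delta(x-y)-(x-y)$ is at most $4G$ in absolute value, and it vanishes unless $|y|>R-2G$. On that set $\cos(\omega y)\le2G\omega\le1/m$, provided $A\ge\pi G$. As $k_m$ has mean zero,
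$$|\Theta(x)-x|\le16G^2\kappa\,m^{-2m}\le1/N$$
for large $N$. ∎

*Proof of Theorem 3.5.* For a law $\pi'$ on $[-G,G]$, let $\Gamma'\sim\pi'$ be independent of $(\Gamma,Z)$. Define
$$\Psi_{\pi'}(y)=\int\big(H(g+y)+H(g-y)\big)\pi'(dg)=\mathbb E\Delta(\Gamma-\Gamma'+Z-y)+\mathbb E\Delta(\Gamma-\Gamma'+Z+y).$$
If $\pi'=\pi$, then $\Gamma-\Gamma'+Z$ is symmetric. Since $\Delta$ is odd, $\Psi_\pi=0$.

Rounding $\pi$ to $\mathcal G$ therefore gives a value of at most $2e_*+2/N$ in (4). By minimality, $|\Psi_{\hat\pi}|\le4e_*+2/N$ on $\mathcal Y$. Lipschitz continuity and periodicity extend this to $|\Psi_{\hat\pi}|\le4e_*+4/N$ on $\mathbb R$.

For every $\pi'$, we have $\int\Psi_{\pi'}\,dv=2\,\mathbb E\Theta(\Gamma-\Gamma')$. Apply this to the realized value of $\hat\pi$ and use Lemma C.2:
$$|\hat g-\mathbb E\Gamma|\le8e_*+9/N .$$
Lemma C.1, summed over the coordinates, gives the bound $\mathcal E_N$.

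Next, Lemma A.3 with $\eta=1/(2L)$ and Young's inequality give
$$f(x^+)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac{3L}2\|z-x\|^2+\|e\|^2/L .$$
In the strongly convex case, take $z=x+\theta(x_*-x)$ with $\theta=\mu/(3L)$. Then
$$f(x^+)-f(x_*)\le(1-\theta)(f(x)-f(x_*))+\|e\|^2/L, \tag{7}$$
which proves part 1. For part 2, take $z=x-\nabla f(x)/(3L)$ and sum over the rounds. ∎

*Proof of the upper bound in Theorem 3.1, part 2.* Put $N_i=\lfloor\frac{n\theta}2(1-\frac\theta2)^i\rfloor$, and let $K$ be the first index with $N_K<N_0$. Use $N_{K-1},\dots,N_1,\lfloor n\theta/2\rfloor$ agents in successive rounds; here $N_0$ in the stopping rule denotes the threshold of Theorem 3.5. The total is at most $n$.

We have $S_0\le dG^2/(2\mu)$ and $(1-\theta)^K\le C/(n\theta)$. Also $(1-\theta)/(1-\theta/2)\le1-\theta/2$. Iterating (7) gives
$$\mathbb Ef(x_K)-f(x_*)\le\frac{Cd}{\mu n\theta}+\frac{Cd\rho_\infty(n)^{2-\nu}}{Ln\theta}\sum_{i\ge0}\Big(1-\frac\theta2\Big)^i\le C\frac L\mu\cdot\frac{d\rho_\infty(n)^{2-\nu}}{\mu n}.\qquad∎$$

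## D Lower Bounds

For a positive density $p$, write
$$\|\psi\|_p^2=\int\psi^2p,\qquad\|u\|_*^2=\int\frac{u^2}p,\qquad h_\psi(g)=\int\psi(x)p(x-g)\,dx .$$
Then $|\int\psi u|\le\|\psi\|_p\|u\|_*$. Call a smooth density $p$ *$\beta$-regular with constant $D\ge1$* if, for all $x,g$ and $k\ge0$,
$$p(x-g)\le D(1+|g|)^3p(x), \tag{8}$$
$$\|p^{(k)}\|_*\le M_k:=D^k(k!)^{1/\beta}. \tag{9}$$
By (8), translation by $g$ has norm at most $\sqrt D(1+|g|)^{3/2}$ for $\|\cdot\|_*$.

### D.1 A Nearly Unbiased Response Stays Linear

**Lemma D.1.** *Noise of type $(\nu,\beta)$ is $\beta$-regular. A density $p\asymp(1+|x|)^{-1-\nu}$, $0<\nu<2$, with compact spectrum is $\infty$-regular.*

*Proof.* Property (8) follows from $1+|x|\le(1+|x-g|)(1+|g|)$. It implies that convolution with $J_T'$ has norm at most $CT$ for $\|\cdot\|_*$ when $T\ge1$. If $u$ has spectrum in $[-T,T]$, then $u'=u*J_T'$, and so $\|u^{(k)}\|_*\le(CT)^k\|u\|_*$. This proves the second claim.

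For the first, write $p=\sum_{j\ge0}u_j$, with $u_0=p*J_1$ and $u_j=p*(J_{2^j}-J_{2^{j-1}})$. By (8), $|u_j|\le Cp$. By Fourier inversion, $|u_j|\le Ce^{-c2^{j\beta}}$. Choose $\theta\in(0,1)$ with $\int p^{1-\theta}<\infty$. Then $u_j^2/p\le Ce^{-c\theta2^{j\beta}}p^{1-\theta}$. For $k\ge1$ we conclude that
$$\|p^{(k)}\|_*\le C\sum_j(C2^j)^ke^{-c'2^{j\beta}}\le D^k(k!)^{1/\beta}.$$
For $k=0$, we have $\|p\|_*=1$. ∎

**Lemma D.2.** *Let $p$ be $\beta$-regular with $1\le\beta\le\infty$, and let $\varepsilon$ be small. There is $r\asymp\rho_\beta(1/\varepsilon)$ with the following property. If $|h_\psi(g)-g|\le\varepsilon$ on $[-G,G]$, then*
$$\|\psi\|_p\ge\frac r{4\|\bar p_r\|_*},\qquad\text{where }\bar p_r=p*\mathrm{Unif}[r/2,r].$$
*The constants and the threshold on $\varepsilon$ depend only on $D$, $\beta$ and $G$.*

*Proof.* Put
$$m=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}\Big\rfloor,\qquad\varrho=\sum_{k=1}^mk^{-1/\beta}\asymp\rho_\beta(1/\varepsilon).$$
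Then $\varepsilon\le m^{-2m}$, and $\varrho\to\infty$ as $\varepsilon\to0$. We will have $r\le\varrho$, and $\|\bar p_r\|_*\ge1$ by Cauchy–Schwarz. So we may assume $\|\psi\|_p\le\varrho$.

Let $F(g)=h_\psi(g)-g$. By (8) and (9), we can differentiate under the integral, and
$$|F^{(k)}(g)|\le BM_k\qquad(|g|\le\varrho,\ k\ge0),\qquad B:=C\varrho^3\ge1. \tag{10}$$
Call a point $g$ *$k$-flat* if $|F^{(j)}(g)|\le BM_je^{j-k}$ for all $0\le j\le k$.

**Step 1: the origin is $m$-flat.** Put $\tau=\min(G,1/(18eD))$. On $[-\tau,\tau]$, the Taylor polynomial of $F$ at 0 of degree $2m-1$ is bounded by $\varepsilon+BM_{2m}\tau^{2m}/(2m)!$.

Bernstein's ellipse inequality says that a polynomial of degree $\ell$ bounded by 1 on $[-\tau,\tau]$ is bounded by $(1+\sqrt2)^\ell$ on the complex disc of radius $\tau$. Cauchy's estimate then gives, for $j\le m$,
$$|F^{(j)}(0)|\le\frac{j!\,9^m}{\tau^j}\Big(\varepsilon+\frac{BM_{2m}\tau^{2m}}{(2m)!}\Big)\le\Big(\frac9{\tau m}\Big)^m+BM_j(9D\tau)^m\le BM_je^{-m}.$$
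The second inequality uses $M_{2m}/(2m)!\le D^{2m-j}M_j/j!$, which holds because $\beta\ge1$. The third holds for large $m$.

**Step 2: flatness propagates.** This is Bang's argument. Put $\delta_k=1/(eDk^{1/\beta})$. Let $g,g'\in[-\varrho,\varrho]$, where $g$ is $k$-flat and $|g'-g|\le\delta_k$. For $j<k$, expand $F^{(j)}$ around $g$, bounding the remainder of order $k-j$ by (10). Since $M_{j+i}\le M_j(Dk^{1/\beta})^i$ for $j+i\le k$,
$$|F^{(j)}(g')|\le\sum_{i=0}^{k-j}BM_{j+i}e^{j+i-k}\frac{\delta_k^i}{i!}\le BM_je^{j-k}\sum_{i\ge0}\frac1{i!}.$$
So $g'$ is $(k-1)$-flat.

Let $k_0=\lceil\log B\rceil=O(\log\varrho)$ and $r=\sum_{k_0<k\le m}\delta_k$. Then $(\varrho-k_0)/(eD)\le r\le\varrho$. By iteration, every point of $[0,r]$ is $k_0$-flat. In particular $|F|\le1$ there.

**Step 3: averaging.** Average $h_\psi(g)\ge g-1$ over $g\in[r/2,r]$. For large $r$ this gives $r/4\le\int\psi\bar p_r\le\|\psi\|_p\|\bar p_r\|_*$. ∎

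### D.2 Proof of Theorem 3.2, Part 2

Suppose $p\asymp(1+|x|)^{-1-\nu}$. On $[-2r,2r]$ we have $\bar p_r\le2/r$ and $1/p\le Cr^{1+\nu}$. Outside this interval, $\bar p_r\le Cp$. Hence $\|\bar p_r\|_*^2\le Cr^\nu$. For both kinds of density in Lemma D.1, with $\beta\ge1$, Lemma D.2 now gives
$$\sup_{|g|\le G}|h_\psi(g)-g|\le\varepsilon\quad\Longrightarrow\quad\|\psi\|_p^2\ge c\rho_\beta(1/\varepsilon)^{2-\nu}. \tag{11}$$
For $\beta<1$, (11) follows from $G-\varepsilon\le h_\psi(G)\le C\|\psi\|_p$.

Given a randomized map of finite variance, put $\psi(y)=\mathbb E\,\mathcal C(y)$. Jensen's inequality gives $\operatorname{Var}\mathcal C(Z)\ge\|\psi\|_p^2-\varepsilon^2$, and (11) concludes the proof. ∎

### D.3 From Compressors to All Algorithms

**Lemma D.3.** *Let $p$ be even and satisfy (8), and let $0<s\le n^{1/4}$. Suppose that no $\psi$ with $\|\psi\|_p\le s$ satisfies $|h_\psi(g)-g|\le n^{-1/4}$ on $[-G/2,G/2]$. Then $\mathcal R_n\ge cds^2/(\mu n)$ for the known noise $p$, where $c$ depends only on $D$ and $G$.*

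*Proof.* Let $\mathcal M$ be the convex set of differences of two probability measures on $[-G/2,G/2]$. For $\|\psi\|_p\le s$ and $\xi\in\mathcal M$, put
$$\mathcal L(\psi,\xi)=\int(g-h_\psi(g))\,\xi(dg).$$
The supremum over $\xi$ is the oscillation of $g-h_\psi(g)$ on the interval. It exceeds $n^{-1/4}$. Otherwise the centered function $\psi-h_\psi(0)$, whose norm is at most $s$, would contradict the hypothesis.

The ball is convex and weakly compact. The function $\mathcal L$ is affine in each variable and weakly continuous in $\psi$. Under these conditions, the minimax theorem (Fan, 1953) gives $\sup_\xi\min_\psi\mathcal L=\min_\psi\sup_\xi\mathcal L$. So some $\xi=\pi_1-\pi_0$ satisfies
$$\int g\,\xi(dg)-s\|\xi*p\|_*\ge\tfrac12n^{-1/4}.$$

For a small constant $c_0\le1/2$, replace $\pi_1$ by $\pi_0+\theta\xi$, where $\theta=\min\big(1,c_0/(\sqrt n\|\xi*p\|_*)\big)$. The means of the two laws then differ by
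$$\delta\ge\min\big(\tfrac12n^{-1/4},\,c_0s/\sqrt n\big)=c_0s/\sqrt n .$$
By (8), $\pi_0*p\ge cp$. Hence $\chi^2(\pi_1*p\,\|\,\pi_0*p)\le Cc_0^2/n\le1/(2n)$. By Pinsker's inequality, the $n$-fold products are within total variation distance $1/2$.

For $v\in\{0,1\}^d$, let $\gamma$ have independent coordinates $\gamma_j\sim\pi_{v_j}$. Take independent noise coordinates, and set
$$f_\gamma(x)=\frac\mu2\|x\|^2-\langle\gamma,x\rangle,\qquad\mathcal X=\Big[-\frac G{2\mu},\frac G{2\mu}\Big]^d .$$
Assumption (1) holds, and $f(x)-f(x_*)=\|\mu x-\mathbb E\gamma\|^2/(2\mu)$. A query at any $x$ reveals exactly $\mu x-Y=\gamma-Z$. So the algorithm sees $n$ independent samples from $\bigotimes_j(\pi_{v_j}*p)$.

Draw $v$ uniformly. Every test of $v_j$ errs with probability at least $1/4$. Hence the $j$-th coordinate of $\mu\hat x$ misses $\mathbb E\gamma_j$ by at least $\delta/2$ with probability at least $1/4$. Summing over $j$ gives $\mathcal R_n\ge d\delta^2/(32\mu)$. ∎

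### D.4 Proof of the Lower Bounds in Theorem 3.1

We use Lemma D.2 and (11) with $G/2$ in place of $G$ and with $\varepsilon=n^{-1/4}$. Note that $\rho_\beta(n^{1/4})\asymp\rho_\beta(n)$.

**Known noise.** By (11), Lemma D.3 applies with $s^2=c\rho_\beta(n)^{2-\nu}$.

**Unknown noise, $\nu>0$.** Convolve the density of $t_\nu$ with $J^2/\int J^2$. The result is even, is comparable to $(1+|x|)^{-1-\nu}$, and has compact spectrum. After shrinking its scale, it belongs to $\mathcal S_\nu(\sigma)$. Apply (11) with $\beta=\infty$, and then Lemma D.3.

**Unknown noise, $\nu=0$.** Let $p_0$ be the density just constructed for $\nu=1$, scaled to have mass at least $7/8$ in $[-\sigma,\sigma]$. Let $\mathsf K$ be the centered Cauchy law of scale $\rho_\infty(n)$, and put
$$\mathsf Q=\tfrac78\delta_0+\tfrac18\mathsf K,\qquad p=p_0*\mathsf Q .$$
Then $p\in\mathcal S_0(\sigma)$. Convolution preserves (8). It also preserves (9), because Cauchy–Schwarz gives
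$$\frac{(p_0^{(k)}*\mathsf Q)^2}{p_0*\mathsf Q}\le\frac{(p_0^{(k)})^2}{p_0}*\mathsf Q .$$
So $p$ is $\infty$-regular with a constant independent of $n$.

Lemma D.2 provides $r\asymp\rho_\infty(n)$. The densities of $\mathrm{Unif}[r/2,r]$ and of $\mathsf K*\mathrm{Unif}[r/2,r]$ are then both bounded by a constant times that of $\mathsf K$. Hence $\bar p_r\le Cp$ and $\|\bar p_r\|_*\le C$. By Lemma D.2, Lemma D.3 applies with $s=c\rho_\infty(n)$, which gives
$$\mathcal R_n\ge\frac{cd}{\mu n}\Big(\frac{\log n}{\log\log n}\Big)^2.\qquad∎$$
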